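\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\Pl}{\mathcal P}
\newcommand{\hh}{\mathfrak h}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Ind}{Ind}
\DeclareMathOperator{\rank}{rank}

\title{Matrix Recovery and Sharp Conditioning for Generic Orbits\\
of Irreducible Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

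\maketitle

\begin{abstract}
Let a group act on \(\C^d\) through an irreducible projective unitary
representation.  The maximal spanning conjecture predicts that some orbit of
rank-one projectors spans the whole matrix space.  We prove that almost every
orbit does so once \(d\) is large, apart from one narrow class of possible
exceptions.  An exception must act through a finite group of order
\((1+o(1))d^2\) having an ordinary character of degree \((1-o(1))d\).  It must
also be induced from a representation of bounded dimension without being
monomial.  In particular, the conjecture holds for all primitive
representations of large dimension.  With no exception, almost every orbit
spans \(d^2-O(d^{2-1/200})\) dimensions.

We also determine the conditioning of a random orbit.  On a constituent of the
matrix space with dimension \(a\to\infty\) and multiplicity \(m\), the squared
singular values follow the Marchenko--Pastur law, and the extreme singular
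values are
\[
 1\pm\sqrt{m/a}+o(1),
\]
uniformly over all groups and representations.  The proof combines an operator
inequality on Gaussian polynomials of low degree, a trace inequality on tangent
spaces of rank strata, and a small-growth argument in the group.
\end{abstract}

\section{Introduction}

A family of vectors \((\psi_i)\) in \(\C^d\) does \emph{matrix recovery} if the
projectors \(\psi_i\psi_i^*\) span all \(d\times d\) matrices.  This is the
usual linear route to phase retrieval \cite{BCE}, and in quantum tomography it
is informational completeness \cite{DPS,Scott}.

For group orbits, the basic question is whether irreducibility alone is enough.
The \emph{maximal spanning conjecture} says that every irreducible projective
representation of a finite group has an orbit that does matrix recovery; see
\cite{LJBCH,ChengHan,Cheng}.  The quantitative question is how well conditioned
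such an orbit can be.  Li \cite{Li} studied it for explicit windows of the
affine group \(\mathbb F_q\rtimes\mathbb F_q^\times\).

This paper addresses both questions for arbitrary groups.  Let \(\pi\) be an
irreducible projective unitary representation on \(V=\C^d\), with \(d\geq2\).
Adjoining the unimodular scalars to its image and taking the closure does not
change the span of any orbit of projectors.  We may therefore work with a
compact group \(G\subset U(d)\), and we write \(\overline G\) for its image in
\(PU(d)\).  For a unit vector \(\phi\), put
\[
 \M_\phi:\End V\to L^2(G),\qquad
 \M_\phi(Z)(g)=\sqrt{d(d+1)}\,\ip{Zg\phi}{g\phi},
\]
where Haar measure has mass one.  For the affine group this is the
normalization of \cite{Li}.  The scalar matrices carry the singular value
\(\sqrt{d+1}\), and the other squared singular values have mean one.  So
\(\sigma_{\min}(\M_\phi)\leq1\), and this ceiling is reached exactly by
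projective \(2\)-designs \cite{Scott,Li}.

Induction is always from closed subgroups of finite index.  A representation is
\emph{primitive} if it is not induced from a proper subgroup, and
\emph{monomial} if it is induced from a one-dimensional representation.  The
letter \(C\) denotes absolute constants.

\begin{theorem}[Matrix recovery in large dimension]
\label{thm:main}
There is an absolute constant \(d_0\) such that, for \(d\geq d_0\), the orbit
of almost every \(\phi\) does matrix recovery, unless both of the following
hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The group \(\overline G\) is finite,
\[
 d^2\leq|\overline G|\leq(1+Cd^{-1/200})\,d^2,
\]
and \(\overline G\) has an ordinary irreducible character of degree at least
\((1-d^{-1/200})d\).
\item The representation \(V\) is not monomial, and every primitive
representation that induces \(V\) has dimension less than \(d_0\).
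\end{enumerate}
In all cases, the projectors onto almost every orbit span a space of dimension
at least \(d^2-Cd^{2-1/200}\).
\end{theorem}

No group has an irreducible projective representation of degree above the
square root of its order.  Thus (a) confines any failure to groups of almost
the least possible size.  In large dimension, the conjecture holds whenever
\(|\overline G|\geq1.01\,d^2\), and by (b) it holds for every primitive
representation.  The affine group satisfies (a), but its representation is
monomial, so it is covered too.

The second theorem reads the conditioning of a random orbit from the character
table.

\begin{theorem}[Sharp conditioning]
\label{thm:edges}
Let \(U\) be a nontrivial irreducible constituent of \(\End V\), with dimension
\(a\) and multiplicity \(m\), and put \(\kappa_U=m/a\leq1\).  Let \(\phi\) be
uniformly distributed on the unit sphere.  With probability at least
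\(1-C\exp(-a^{1/34})\), all squared singular values of \(\M_\phi\) on the
\(U\)-isotypic component lie within \(Ca^{-1/32}\) of
\[
 \bigl[(1-\sqrt{\kappa_U})^2,\ (1+\sqrt{\kappa_U})^2\bigr].
\]
Both endpoints are sharp.  Along any sequence of triples \((G,V,U)\) with
\(a\to\infty\) and \(\kappa_U\to\kappa\), the distribution of these squared
singular values converges in probability to the Marchenko--Pastur law with
ratio \(\kappa\), and the extreme singular values converge in probability to
\(1\pm\sqrt\kappa\).
\end{theorem}

\begin{corollary}[Random orbits at the ceiling]
\label{cor:ceiling}
Let \(U\) run over the nontrivial constituents of \(\End V\).  Along any
sequence with \(\sum_U\exp(-(\dim U)^{1/34})\to0\), we have
\[
 \sigma_{\min}(\M_\phi)=1-\max_U\sqrt{\kappa_U}+o(1)
\]
in probability.  If \(\overline G\) is a finite simple group of Lie type over
\(\mathbb F_q\) and \(q\to\infty\), then, for any choice of \(V\), all singular
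values of \(\M_\phi\) on traceless matrices tend to one in probability.
\end{corollary}

\section{Related work and scope}

Earlier results on the conjecture treat particular families.  Li, Juste,
Brennan, Cheng and Han \cite{LJBCH} settled projective representations of
finite abelian groups.  Bartusel, F\"uhr and Oussa \cite{BFO} treated affine
groups over prime fields, and Cheng \cite{Cheng} treated all finite fields.
F\"uhr and Oussa \cite{FO} obtained phase retrieval for classes of nilpotent
groups, and F\"uhr \cite{Fuhr} proved operator recovery for continuous wavelet
transforms.  Sharp conditioning results concern explicit windows for the affine
group \cite{Li} and for Weyl--Heisenberg groups \cite{ZhuWang}.  The reduction
to blocks in Section~\ref{sec:block} is standard, and appears in
\cite{BFO,Cheng,Li}.  The monomial case follows from Frobenius reciprocity, and
we claim no novelty for it.

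The limits in Theorem~\ref{thm:edges} are those of matrices with independent
entries \cite{MP,BaiYin}.  Here, however, a block can have about \(d^2\)
entries, all quadratic in the same \(d\) variables.  The intrinsic freeness
parameters used in \cite{BBvH,BLNvH} need not be small for such blocks.  We
instead split a Gaussian matrix into creation and annihilation parts.  This
approach to norm bounds is developed by Bandeira, Kunisky, Nizi\'c-Nikolac,
Pesenti and Wang \cite{BKNPW}.  The additional point here is that Schur's lemma
yields approximate isometry relations, which control the lower edge as well.

Section~\ref{sec:exact} uses the symmetry of geometric rank, due to Kopparty,
Moshkovitz and Zuiddam \cite{KMZ}, and tangent spaces to rank strata, as in
Cohen and Moshkovitz \cite{CM}.  Lemma~\ref{lem:critical} uses Freiman's
argument for sets of very small growth \cite{Freiman}.  Condition (b) and the
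last assertion of Corollary~\ref{cor:ceiling} rely on published results about
finite simple groups, which are stated where they are used.  Condition (a), the
rank bound and Theorem~\ref{thm:edges} are independent of the classification.

We do not settle the conjecture for \(d<d_0\), or for representations
satisfying both (a) and (b).  The constant \(d_0\) is not computed, and the
exponents are not optimized.

\section{The Invariant Block Criterion}
\label{sec:block}

Let \(Y_0,Y_1,Y_2\) be irreducible unitary representations of a compact group,
of dimensions \(n_0,n_1,n_2\), and put \(n=\min_r n_r\).  Fix orthonormal
bases, and let \(\tau_1,\dots,\tau_m\) be orthonormal invariant tensors in
\(Y_0\otimes Y_1\otimes Y_2\).  By Schur's lemma,
\begin{equation}
 \sum_{j,k}\tau_t(i,j,k)\overline{\tau_s(i',j,k)}
 =\frac{\delta_{st}\delta_{ii'}}{n_0},
 \label{eq:schur}
\end{equation}
and likewise for the other two factors.  So the array \(\tau\), read as a map
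from the indices \((t,i)\) to the indices \((j,k)\), is \(n_0^{-1/2}\) times an
isometry, and similarly for the other two pairings.  Consequently
\begin{equation}
 mn_0\leq n_1n_2,\qquad mn_1\leq n_0n_2,\qquad mn_2\leq n_0n_1,
 \qquad m\leq n.
 \label{eq:mult}
\end{equation}
The \emph{block} of \(\tau\) is the \(n_0\times m\) matrix
\[
 A(x,y)_{it}=\sum_{j,k}\tau_t(i,j,k)\,x_jy_k.
\]

\begin{lemma}[Singular values by blocks]
\label{lem:block}
Distinct isotypic components of \(\End V\) have orthogonal images under
\(\M_\phi\).  Let \(U,a,m\) be as in Theorem~\ref{thm:edges}.  The singular
values on the \(U\)-component are those of \(\sqrt{d(d+1)}\,A(\phi,\bar\phi)\),
each repeated \(a\) times.  Here \(A\) is the block of an orthonormal basis of
the invariant tensors in \(U^*\otimes V^*\otimes V\).
\end{lemma}

\begin{proof}
Choose an orthonormal basis \((E_{ti})\) of the component such that, for each
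\(t\), conjugation acts on \(E_{t1},\dots,E_{ta}\) by the same matrices
\(\rho(g)\).  Take \(\tau_t(i,j,k)=a^{-1/2}\ip{E_{ti}e_j}{e_k}\).  For
\(Z=\sum z_{ti}E_{ti}\),
\[
 \ip{Zg\phi}{g\phi}
 =\sqrt a\sum_{t,i,i'}z_{ti}\,\rho_{i'i}(g^{-1})\,A(\phi,\bar\phi)_{i't}.
\]
Both assertions now follow from Schur orthogonality.
\end{proof}

\begin{lemma}[Cyclic pure tensors]
\label{lem:cyclic}
Let \(V,W\) be finite-dimensional representations.  Suppose that for each
irreducible \(U\) there is a pair \((v,w)\) for which
\begin{equation}
 T\longmapsto T(\,\cdot\,,v,w)
 \label{eq:eval}
\end{equation}
is injective on the invariant trilinear forms on \(U\times V\times W\).  Then a
generic \(v\otimes w\) generates \(V\otimes W\).  If some pure tensor generates
\(V\otimes V^*\), then almost every \(\phi\phi^*\) does.
\end{lemma}

\begin{proof}
A vector fails to generate exactly when it is killed by a nonzero intertwiner
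into some \(U^*\).  Only finitely many \(U\) are relevant.  For each of them,
injectivity of \eqref{eq:eval} is the nonvanishing of a minor, which is a
polynomial in \((v,w)\).  Finally, a nonzero polynomial in \((v,w)\) is nonzero
at almost every point \((\phi,\bar\phi)\).
\end{proof}

\section{The Spectral Edges of a Block}

We study \(A=A(x,y)\) in two models.
\begin{itemize}
\item[(I)] The vectors \(x,y\) are independent standard complex Gaussians.
\item[(H)] \(Y_2=Y_1^*\), \(Y_0\) is nontrivial, \(x\) is a standard complex
Gaussian, and \(y=\bar x\).
\end{itemize}
Put \(\kappa=m/n_0\).  Put \(\beta=1\) in (I) and \(\beta=\sqrt\kappa\) in (H).

\begin{proposition}[Gaussian blocks]
\label{prop:gauss}
In both models the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item \(\E\tr(A^*A)^p\leq m(8p)^{2p}\) for every integer \(p\geq1\).
\item With probability at least \(1-C\exp(-n^{1/17})\), the spectrum of
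\(A^*A\) lies within \(Cn^{-1/16}\) of \([(1-\sqrt\kappa)^2,(1+\beta)^2]\).
\item For fixed \(p\), the variable \(m^{-1}\tr(A^*A)^p\) differs from the
\(p\)-th moment of the Marchenko--Pastur law with ratio \(\kappa\) by
\(O_p(n^{-1/4})\) in \(L^2\).
\end{enumerate}
\end{proposition}

We regard \(A\) as a multiplication operator on vector-valued polynomials in
the Gaussian variables and their conjugates, with the \(L^2\) norm.  The
Hermite expansion identifies the scalar polynomials with the finite-particle
vectors of a bosonic Fock space over a one-particle space \(\hh\)
\cite{Janson}.  Let \(\Pl_\ell\) denote the polynomials of degree at most
\(\ell\), that is, the states with at most \(\ell\) particles.  Multiplication
by the variables is given by
\[
 x_j=\xi_j^*+\xi_j',\qquad y_k=\eta_k^*+\eta_k'.
\]
In (I), the symbols \(\xi,\xi',\eta,\eta'\) are four independent families of
annihilation operators.  In (H) there are two families, with \(\xi'=\eta\) and
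\(\eta'=\xi\), and \(\sum_j\tau_t(i,j,j)=0\) because \(Y_0\) is nontrivial.  In
both models, therefore, \(A=S+N+L^*\), where
\[
 S_{it}=\sum_{j,k}\tau_t(i,j,k)\,\xi_j^*\eta_k^*,\qquad
 N_{it}=\sum_{j,k}\tau_t(i,j,k)(\xi_j^*\eta_k'+\eta_k^*\xi_j'),\qquad
 (L^*)_{it}=\sum_{j,k}\tau_t(i,j,k)\,\xi_j'\eta_k'.
\]
Both \(S\) and \(L\) create two particles, and \(N\) preserves their number.

We use one standard estimate.  Consider a normally ordered expression with
\(r\) creation or annihilation operators in total.  Read its coefficient array
as a map from the input index and the annihilated indices to the output index
and the created indices.  Then
\begin{equation}
 \text{its norm on }\Pl_\ell
 \ \leq\ (\ell+r)^{r/2}\cdot(\text{norm of its coefficient array}).
 \label{eq:normal}
\end{equation}
Indeed, \(f\mapsto(\xi_jf)_j\) has norm at most \(\sqrt\ell\) on \(\Pl_\ell\),
and creation is the adjoint operation.

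\begin{lemma}[Approximate isometry relations]
\label{lem:relations}
Let \(\ell\geq1\) and \(\delta=\ell n^{-1/4}\leq1\).  On \(\Pl_{\ell+4}\), with
errors in operator norm,
\[
 N=O(\delta),\qquad S^*S=1+O(\delta^2),\qquad L^*L=\kappa+B+O(\delta^2).
\]
Here \(B\) is self-adjoint, preserves the number of particles, and satisfies
\[
 \norm B\leq\beta+O(\delta),\qquad BS=O(\delta^2).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:schur}, the two coefficient arrays of \(N\) have norm at most
\(n^{-1/2}\).  So \eqref{eq:normal} gives the first estimate.

Bring \(S^*S\) into normal order.  The term with two contractions is \(1\).
The terms with one contraction are particle number operators divided by \(n_1\)
or \(n_2\).  The array of the term with no contraction sends \((t,j,k)\) to
\((s,j',k')\).  It is the composite of \((j,k)\mapsto(s,i)\) and
\((t,i)\mapsto(j',k')\), so its norm is at most \(1/n_0\).  This proves the
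second estimate.

In \(L^*L\), the term with two contractions is \(\kappa\), and the term with
none is bounded in the same way.  Let \(B\) be the sum of the two remaining
terms.  Contracting \(j\) leaves the array
\[
 \sum_{t,j}\tau_t(i,j,k)\overline{\tau_t(i',j,k')},
\]
read from \((i',k)\) to \((i,k')\).  This is the partial transpose of
\(n_1^{-1}\) times an invariant projection of rank \(mn_1\) on
\(Y_0\otimes Y_2\).  Hence it is a self-adjoint intertwiner \(R_2\) of
\(Y_0\otimes Y_2^*\), with \(\norm{R_2}_F^2=m/n_1\leq1\).  Every constituent of
\(Y_0\otimes Y_2^*\) has dimension at least \(n_0/n_2\), and so does every
eigenspace of \(R_2\).  In (H) we have \(n_1=n_2\), which gives
\(\norm{R_2}^2\leq\kappa\).  Thus \(\norm{R_2}\leq\beta\) in both models.
Contracting \(k\) gives an operator \(R_1\) with the same properties.

Let \(R\) be \(R_1\oplus R_2\), extended by zero to \(Y_0\otimes\hh\).  Then
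\(\norm R\leq\beta\) and \(\norm R_F^2\leq2\).  By Schur's lemma, the partial
trace \(\tr_\hh R^2\) is a scalar, at most \(2/n_0\).  Realize states with
\(r\) particles as symmetric tensors in \(\hh^{\otimes r}\).  Then
\(B=\sum_{p\leq r}R^{(p)}\), where \(R^{(p)}\) acts on \(Y_0\) and the \(p\)-th
particle.  For \(p\ne p'\), taking the Frobenius norm on the three factors
involved gives
\[
 \|R^{(p)}R^{(p')}\|^2\leq\tr\bigl((\tr_\hh R^2)^2\bigr)\leq4/n.
\]
The Cotlar--Stein lemma now yields
\(\norm B\leq\beta+r(4/n)^{1/4}=\beta+O(\delta)\).

Finally, let \(\iota\) be the isometry \(e_t\mapsto\tau_t\) from \(\C^m\) into
\(Y_0\otimes\hh\otimes\hh\).  On \(r\) particles, \(S\) is
\(\sqrt{(r+1)(r+2)}\) times \(\iota\otimes1\) followed by symmetrization, and
symmetrization commutes with \(B\).  It therefore suffices to show that
\begin{equation}
 \|R^{(p)}(\iota\otimes1)\|^2\leq2/n\qquad\text{for every }p.
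 \label{eq:RS}
\end{equation}
Suppose that \(p\) is one of the two new particles.  By \eqref{eq:schur}, the
reduced density matrix of any unit vector \(\iota c\) on \(Y_0\) and this
particle has norm at most \(1/n\).  Its pairing with \(R^2\) is then at most
\(2/n\).  Suppose that \(p\) is an old particle.  By \eqref{eq:schur},
\(\iota^*(Z\otimes1)\iota=(\tr Z/n_0)I\) for every \(Z\in\End Y_0\).  So the
left side of \eqref{eq:RS} equals \(\|\tr_{Y_0}R^2\|/n_0\leq2/n\).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
(i) By \eqref{eq:normal}, both \(A\) and \(A^*\) have norm at most
\(4(\ell+2)\) on \(\Pl_\ell\).  Apply them alternately, \(p\) times in all, to
each constant vector \(e_t\).

(ii) We may assume that \(n\) is large.  Take \(\ell=\lfloor n^{1/8}\rfloor\),
so that \(\delta\leq n^{-1/8}\).  Lemma~\ref{lem:relations} gives
\(\norm{LS}\leq\sqrt\kappa+O(\delta)\).  Hence, for \(f\in\Pl_\ell\),
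\[
 \norm{S^*Af}\geq\norm{S^*Sf}-\norm{(LS)^*f}-\norm{S^*Nf}
 \geq(1-\sqrt\kappa-O(\delta))\norm f.
\]
Since \(\norm{S^*}\leq1+O(\delta)\), we obtain
\begin{equation}
 \norm{Af}^2\geq\bigl((1-\sqrt\kappa)^2-O(\delta)\bigr)\norm f^2.
 \label{eq:lower}
\end{equation}

For the upper bound, put \(s=\beta+\sqrt\delta\), so that \(\kappa\leq s^2\).
The projection onto the range of \(S\) is \(SS^*+O(\delta^2)\), and \(B\) is
\(O(\delta^2)\) on this range.  Therefore \(B\leq s(1-SS^*)+O(\delta)\).  For
\(g\in\Pl_{\ell+2}\), it follows that
\[
 \norm{Lg}^2\leq(s^2+s+O(\delta))\norm g^2-s\norm{S^*g}^2,
\]
and hence
\[
 \norm{(S^*+L)g}^2\leq(1+s)\norm{S^*g}^2+(1+s^{-1})\norm{Lg}^2
 \leq\bigl((1+s)^2+O(\sqrt\delta)\bigr)\norm g^2.
\]
Adding \(N^*\) and taking adjoints gives, for \(f\in\Pl_\ell\),
\begin{equation}
 \norm{Af}^2\leq\bigl((1+\beta)^2+O(\sqrt\delta)\bigr)\norm f^2.
 \label{eq:upper}
\end{equation}

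Write \([c-w,c+w]\) for the interval between the constants in \eqref{eq:lower}
and \eqref{eq:upper}, so that \(0<w\leq3\).  The compression of \(A^*A-c\) to
\(\Pl_\ell\) has norm at most \(w\).  Put \(p=\lfloor\ell/4\rfloor\).  The
vectors \((A^*A-c)^ke_t\) with \(k\leq p\) all lie in \(\Pl_\ell\), and so
\[
 \E\tr(A^*A-c)^{2p}=\sum_t\|(A^*A-c)^pe_t\|^2\leq mw^{2p}.
\]
By Markov's inequality, \(\norm{A^*A-c}>w+n^{-1/16}\) has probability at most
\(m(1+n^{-1/16}/3)^{-2p}\).  Since \(m\leq n\), this is at most
\(C\exp(-n^{1/17})\).

(iii) Now keep \(\ell\) fixed, and put \(f_{k,t}=(LS)^ke_t\).  By
Lemma~\ref{lem:relations}, up to errors \(O_k(n^{-1/4})\),
\[
 A^*Af_{0,t}=f_{1,t}+f_{0,t},\qquad
 A^*Af_{k,t}=f_{k+1,t}+(1+\kappa)f_{k,t}+\kappa f_{k-1,t}\quad(k\geq1).
\]
This is the recurrence of the monic orthogonal polynomials \(q_k\) of the
Marchenko--Pastur law.  Thus \(q_k(A^*A)e_t=f_{k,t}+O_k(n^{-1/4})\).  For
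\(k\geq1\), the scalar polynomial \(\sum_t(f_{k,t})_t\) is obtained from the
vector \((Sf_{k-1,t})_t\), of norm \(O_k(\sqrt m)\), by a creation operator
with array \((t,i)\mapsto(j,k)\).  By \eqref{eq:normal}, its norm is
\(O_k(\sqrt{m/n_0})\).  Hence \(m^{-1}\tr q_k(A^*A)=O_k(n^{-1/4})\) in \(L^2\)
for every \(k\geq1\), which proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:edges}]
Write \(\phi=x/\norm x\) with \(x\) Gaussian.  Outside an event of probability
\(C\exp(-\sqrt d/C)\), we have \(\norm x^2/d=1+O(d^{-1/4})\).  Apply
Lemma~\ref{lem:block} and Proposition~\ref{prop:gauss} in model (H), noting
that \(n=\min(a,d)\geq\sqrt a\).  Part (ii) gives the first assertion, and part
(iii) gives the limiting distribution.  The support of that distribution has
endpoints \((1\pm\sqrt\kappa)^2\), so both are approached.
\end{proof}

\section{Exact Injectivity Below the Critical Multiplicity}
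\label{sec:exact}

Proposition~\ref{prop:gauss} gives injectivity of a block when \(a\) is large
and \(\kappa_U\) is not too close to one.  It says nothing about square blocks,
which are common.  To reach them, we exchange the roles of two factors of the
invariant tensor.

In this section \(V\) is irreducible of dimension \(b\).  For an operator \(P\)
on \(Y\otimes V\) and a unit vector \(v\in V\), define \(P[v]\in\End Y\) by
\(\ip{P[v]y}{y'}=\ip{P(y\otimes v)}{y'\otimes v}\).

\begin{lemma}[A mixing inequality]
\label{lem:mixing}
Let \(\Lambda=C\log^2b\), with a suitable \(C\).  With probability tending to
one as \(b\to\infty\), uniformly in the group, a random unit vector \(v\) has
the following property.  For every irreducible \(Y\) and every invariant
orthogonal projection \(P\) on \(Y\otimes V\), with \(\mu=\tr P/(b\dim Y)\),
the operator \(P[v]-\mu I\) is traceless and
\begin{equation}
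 \norm{P[v]-\mu I}_F\leq\frac{\sqrt\Lambda}{b}\norm{P-\mu I}_F.
 \label{eq:mixing}
\end{equation}
\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:gauss}(i) with \(p=\lceil2\log b\rceil\) to each
nontrivial block of \(\End V\).  The multiplicities sum to at most \(b^2\), so
with probability at least \(1-b^{-2}\) all blocks have norm at most \(8ep\).
By Lemma~\ref{lem:block}, with probability \(1-o(1)\),
\[
 \int|\ip{Zgv}{gv}|^2\,dg\leq\frac{\Lambda}{b^2}\norm Z_F^2
 \qquad\text{for all traceless }Z\in\End V.
\]
Write \(P_0=P-\mu I\) as a matrix with entries in \(\End V\).  Both partial
traces of \(P_0\) vanish by Schur's lemma.  So its entries are traceless, and
so is \(P_0[v]\).  Invariance gives \(\norm{P_0[gv]}_F=\norm{P_0[v]}_F\).  Now
sum the displayed inequality over the entries of \(P_0\).
\end{proof}

\begin{proposition}[Injectivity]
\label{prop:exact}
There is an absolute constant \(b_0\) with the following property.  Let \(U,V\)
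be irreducible representations of a compact group, with \(b=\dim V\geq b_0\),
and put \(\eps=b^{-1/200}\).  Let \(W^*=\bigoplus_XX^{\oplus s_X}\), where the
\(X\) are distinct irreducibles, and let \(m_X\) be the multiplicity of \(X\)
in \(U\otimes V\).  Suppose that each \(X\) occurring in \(W^*\) satisfies
\[
 s_X\leq\frac{\dim X}{b},\qquad m_X\leq(1-\eps)\dim X.
\]
Then the map \eqref{eq:eval} is injective for some \((v,w)\).
\end{proposition}

\begin{proof}
Put \(a=\dim U\).  Let \(X\) range over the constituents of \(W^*\) with
\(m_X\geq1\), and put \(\sigma_X=\dim X/b\).  Then
\begin{equation}
 1\leq s_X\leq\sigma_X,\qquad\sum_X\sigma_Xm_X\leq a.
 \label{eq:budget}
\end{equation}
Write the \(X\)-component of \(U\otimes V\) as \(M_X\otimes X\), and view the
component \((u\otimes v)_X\) as a \(\dim X\times m_X\) matrix.  Put
\(\lambda=\sqrt{\Lambda/b}\) and \(j_0=\lceil8\Lambda/\eps^2\rceil\).

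\medskip\noindent\emph{Step 1: choice of \(v\).}
We find a unit vector \(v\) satisfying \eqref{eq:mixing} and the following
condition.
\begin{itemize}
\item[(\(*\))] If \(a\geq b^{1/3}\) and \(\sigma_X\leq j_0\), then the closed
cone \(\mathcal D_X=\{u:\rank(u\otimes v)_X<m_X\}\) has codimension at least
\(j_0\) in \(U\).
\end{itemize}
Let \(z\in V\) and \(u_1,\dots,u_{j_0}\in U\) be independent standard
Gaussians, and put \(v=z/\norm z\).  Up to a scalar, \((u\otimes z)_X\) is a
block \(A(u,z)\) with \(Y_0=X\).  In the situation of (\(*\)), it has
\(n\geq b^{1/3}\) and \(\kappa\leq1-\eps\).  For a fixed unit vector
\(c\in\C^{j_0}\), the sum \(u_c=\sum c_iu_i\) is a standard Gaussian.  Since
\((1-\sqrt\kappa)^2\geq\eps^2/4\), which is much larger than \(b^{-1/48}\),
Proposition~\ref{prop:gauss}(ii) in model (I) gives
\begin{equation}
 \sigma_{\min}(A(u_c,z))\geq\eps/3,\qquad\norm{A(u_c,z)}\leq3,
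 \label{eq:net}
\end{equation}
except with probability \(C\exp(-b^{1/51})\).

Take a net of mesh \(\eps/(10\sqrt{j_0})\) in the unit sphere of \(\C^{j_0}\),
with at most \(b^{j_0}\) points, and add the coordinate vectors.  If some \(X\)
has \(\sigma_X\leq j_0\), then \(a\leq b\dim X\leq b^2j_0\).  By
\eqref{eq:budget}, there are then at most \(b^2j_0\) choices of \(X\).  Since
\(j_0\log b=o(b^{1/51})\), with probability \(1-o(1)\) the bounds
\eqref{eq:net} hold for all these \(X\) and \(c\).  The map
\(c\mapsto A(u_c,z)\) is then \(3\sqrt{j_0}\)-Lipschitz, so \(A(u_c,z)\) is
injective for every \(c\ne0\).  Thus the \(u_i\) span a \(j_0\)-dimensional
subspace meeting \(\mathcal D_X\) only at zero, which proves (\(*\)).  Together
with Lemma~\ref{lem:mixing}, this gives the required \(v\).  Fix it.

\medskip\noindent\emph{Step 2: a large degenerate stratum.}
Suppose that \eqref{eq:eval} is not injective for any \(w\).  Let
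\(\mathcal T\) be the space of invariant forms, and let \(\mathcal T_r\) be the
set of \(T\) for which the bilinear form \(T(\cdot,v,\cdot)\) has rank \(r\).
The variety \(\{(T,w):T(\cdot,v,w)=0\}\) has dimension at least \(\dim W+1\),
and its fibers over \(\mathcal T_r\) have dimension \(\dim W-r\).  So
\(\dim\mathcal T_r\geq r+1\) for some \(r\).  It follows that
\begin{equation}
 \dim\{(T,u):T(u,v,\cdot)=0\}\geq a+1.
 \label{eq:excess}
\end{equation}
Put \(\rho_X=\rank(u\otimes v)_X\) and \(k_X=m_X-\rho_X\).  The fiber of the
variety in \eqref{eq:excess} over \(u\) has dimension
\[
 j=\sum_Xs_Xk_X.
\]
Stratify \(U\) by the ranks \(\rho_X\).  Some stratum has an irreducible
component \(\mathcal U\) with
\[
 \dim\mathcal U\geq a+1-j.
\]
Necessarily \(j\geq1\).  Put \(J=\sum_X\sigma_Xk_X\).  By \eqref{eq:budget},
\(1\leq j\leq J\leq a\).  In particular, \(\mathcal U\) has a nonzero smooth
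point \(u\).  Let \(U_1\) be the tangent space there, so that
\(\dim U_1\geq a-J\).

Let \(K_X\subset M_X\) and \(I_X\subset X\) be the subspaces of dimensions
\(k_X\) and \(\rho_X\) with \((u\otimes v)_X\in K_X^\perp\otimes I_X\).  Let
\(P\) and \(P'\) be the projections of \(U\otimes V\) onto
\(\bigoplus K_X\otimes X\) and \(\bigoplus K_X\otimes I_X\).  Then \(P\) is
invariant, \(\tr P=bJ\), and \(P(u\otimes v)=0\).  The tangent space at
\((u\otimes v)_X\) to the matrices of rank \(\rho_X\) is the orthogonal
complement of \(K_X\otimes I_X^\perp\).  Therefore
\begin{equation}
 P(u'\otimes v)=P'(u'\otimes v)\qquad(u'\in U_1).
 \label{eq:tangent}
\end{equation}

\medskip\noindent\emph{Step 3: a trace inequality.}
Put \(h=J(a-J)/a\).  Since \(\norm{P-(J/a)I}_F^2=bh\), inequality
\eqref{eq:mixing} gives
\begin{equation}
 \norm{P[v]-(J/a)I}_F\leq\lambda\sqrt h.
 \label{eq:Pv}
\end{equation}
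Choose an operator \(0\leq\Pi\leq I\), supported on \(U_1\), with trace
\(a-J\).  Its traceless part has squared Frobenius norm at most
\((a-J)-(a-J)^2/a=h\).  By \eqref{eq:Pv} and \eqref{eq:tangent},
\begin{equation}
 (1-\lambda)h\leq\tr(\Pi P[v])=\tr(\Pi P'[v])\leq\tr P'[v].
 \label{eq:below}
\end{equation}

We bound the last trace one \(X\) at a time.  An orthonormal basis of \(K_X\)
gives \(k_X\) isometric intertwiners \(\iota_t:X\to U\otimes V\) with
orthogonal ranges.  Choose an orthonormal basis \((x_l)\) of \(X\) whose first
\(\rho_X\) vectors span \(I_X\), and put
\(c_t(i,\nu,l)=\ip{\iota_tx_l}{e_i\otimes e_\nu}\).  The contribution of \(X\)
to \(\tr P'[v]\) is
\[
 \sum_{t,i}\ \sum_{l\leq\rho_X}\Bigl|\sum_\nu c_t(i,\nu,l)\bar v_\nu\Bigr|^2.
\]
By \eqref{eq:schur}, the \(ak_X\) arrays \(c_t(i,\cdot,\cdot)\) are orthogonal
vectors in \(X^*\otimes V\), each of squared norm \(\dim X/a\).  They span an
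invariant subspace, whose projection we call \(Q\).  So the contribution equals
\((\dim X/a)\tr(FQ[v])\), where \(F\) is a projection of rank \(\rho_X\) on
\(X^*\).  Apply \eqref{eq:mixing} to \(Q\).  The contribution is at most
\[
 \frac{\dim X}{a}\left(\rho_X\frac{ak_X}{b\dim X}
   +\sqrt{\rho_X}\,\frac{\sqrt{\Lambda ak_X}}{b}\right)
 =\sigma_X\left(\frac{m_X}{\dim X}\,h_X+\sqrt{\frac{\Lambda m_Xh_X}{a}}\right),
\]
where \(h_X=k_X\rho_X/m_X\).  By the Cauchy--Schwarz inequality and
\eqref{eq:budget},
\[
 \sum_X\sigma_Xh_X=J-\sum_X\frac{\sigma_Xk_X^2}{m_X}\leq J-\frac{J^2}{a}=h.
\]
Sum over \(X\), using \(m_X\leq(1-\eps)\dim X\) in the first term and
Cauchy--Schwarz in the second.  This gives
\[
 \tr P'[v]\leq(1-\eps)h+\sqrt{\Lambda h}.
\]
For large \(b\) we have \(\lambda\leq\eps/2\).  Comparison with
\eqref{eq:below} then yields
\begin{equation}
 h\leq4\Lambda/\eps^2.
 \label{eq:hsmall}
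\end{equation}

\medskip\noindent\emph{Step 4: conclusion.}
Since \(P[v]u=0\) and \(u\neq0\), inequalities \eqref{eq:Pv} and
\eqref{eq:hsmall} give
\[
 \frac Ja\leq\lambda\sqrt h\leq\frac{2\Lambda}{\eps\sqrt b}\leq b^{-1/3}.
\]
As \(J\geq1\), we get \(a\geq b^{1/3}\).  Also \(J\leq a/2\), so
\(j\leq J\leq2h\leq j_0\).  Choose \(X\) with \(k_X\geq1\).  Then
\(\sigma_X\leq J\leq j_0\) and \(\mathcal U\subset\mathcal D_X\).  But
\(\mathcal U\) has codimension at most \(j-1<j_0\), contrary to (\(*\)).
\end{proof}

\section{Critical Representations}

It remains to see when the multiplicity hypothesis of
Proposition~\ref{prop:exact} can fail.

\begin{lemma}[Critical multiplicity forces a small group]
\label{lem:critical}
Let \(U,V,X\) be irreducible representations of a compact group, with
\(\dim X\geq b=\dim V\).  Suppose that \(X\) occurs in \(U\otimes V\) with
multiplicity \(m>(1-\eps)\dim X\), where \(0<\eps\leq10^{-4}\).  Then the image
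of the group in \(PU(V)\) is finite, of order at most \(b^2/(1-202\eps)\).
\end{lemma}

\begin{proof}
By \eqref{eq:mult}, \(a=\dim U\leq b\dim X/m\leq b/(1-\eps)\).  Put
\(f=|\chi_V|^2/b^2\).  Since \(\int|\chi_U\chi_V|^2\geq m^2\geq(1-2\eps)b^2\),
\[
 \int(1-f)|\chi_U|^2\leq2\eps.
\]
Let \(D=\{g:1-f(g)\leq1/100\}\).  Then \(\int_D|\chi_U|^2\geq1-200\eps\), so
the Haar measure of \(D\) satisfies
\begin{equation}
 |D|\geq\frac{1-200\eps}{a^2}\geq\frac{1-202\eps}{b^2}.
 \label{eq:ball}
\end{equation}
Conjugation by \(g\) on \(\End V\) is at Frobenius distance
\(b\sqrt{2(1-f(g))}\) from the identity.  Hence \(\sqrt{1-f}\) is subadditive,
symmetric and invariant under conjugation.  In particular, \(f\geq0.96\) on the
product set \(D^2\), and \(f\geq0.91\) on \(D^3\).  Since \(\int f=b^{-2}\),
\[
 |D^3|\leq\frac1{0.91\,b^2}<1.2\,|D|.
\]

For \(x\in D^2\) we have \(D\cup xD\subset D^3\), and so
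\(|D\cap xD|>0.8|D|\).  For \(x,y\in D^2\), the sets \(x^{-1}D\) and \(yD\)
therefore meet, which gives \(xy\in D^2\).  Thus \(H=D^2\) is a closed normal
subgroup.  As \(f\geq0.96\) on \(H\), its commutant in \(\End V\) has dimension
greater than \(b^2/2\).  By Clifford's theorem, \(V|_H\) has \(t\) distinct
constituents, with a common degree \(r\) and a common multiplicity.  The
commutant then has dimension \(b^2/(tr^2)\).  So \(t=r=1\), and \(H\) acts by
scalars.  The bound on its index follows from \eqref{eq:ball}.
\end{proof}

We next use two published results on a nonabelian finite simple group
\(\Gamma\).  Let \(e\) be the degree of one of its irreducible projective
representations.  Howlett and Isaacs \cite{HI} proved that groups of central
type are solvable, so \(e^2<|\Gamma|\).  Suppose that \(\Gamma\) is of Lie type
and rank \(r\) over \(\mathbb F_q\), in characteristic \(p\).  With finitely
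many exceptions, its universal cover is the corresponding simply connected
group.  Larsen, Malle and Tiep \cite{LMT} bound the character degrees of that
group by \(C(1+\log r)^3|\Gamma|_p\).  The order formulas give
\(|\Gamma|\geq q^r|\Gamma|_p^2/(C(r+1))\), with the usual convention that
\(q^2\) is the field size for Suzuki and Ree groups.  Hence
\begin{equation}
 e^2/|\Gamma|\longrightarrow0
 \quad\text{as }|\Gamma|\to\infty\text{ through groups of Lie type}.
 \label{eq:lie}
\end{equation}

\begin{lemma}[Primitive representations are not critical]
\label{lem:primitive}
There is an absolute \(\eps_0>0\) such that every primitive irreducible
representation of dimension \(b\geq2\), with finite projective image
\(\overline H\), satisfies \(b^2\leq(1-\eps_0)|\overline H|\).
\end{lemma}

\begin{proof}
Let \(\overline H_1\) be a maximal normal subgroup of \(\overline H\), and put
\(\Gamma=\overline H/\overline H_1\).  By primitivity, the restriction to the
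preimage of \(\overline H_1\) consists of \(e\) copies of one irreducible
\(\theta\).  By Clifford theory, \(e\) is the degree of an irreducible
projective representation of \(\Gamma\).  Since
\(\theta(1)^2\leq|\overline H_1|\), we have
\(b^2/|\overline H|\leq e^2/|\Gamma|\).

If \(\Gamma\) is cyclic, then \(e=1\) and this ratio is at most \(1/2\).  By
\cite{HI}, we may discard finitely many nonabelian simple groups.  By
\eqref{eq:lie} and the classification, only \(\Gamma=A_n\) with \(n\geq8\)
remains.

Consider the irreducible characters \(\psi\) of the double cover with a given
central character, weighted by the probabilities \(\psi(1)^2/|A_n|\).  The mean
of \(\psi(x)/\psi(1)\) is zero for noncentral \(x\), and has modulus one for
central \(x\).  Let \(\mathcal C\) be the class of elements of order three
lying over \(3\)-cycles.  For \(x\in\mathcal C\), put
\(\omega=|\mathcal C|^{1/2}\psi(x)/\psi(1)\), which is real.  The class sum
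acts by the scalar \(|\mathcal C|^{1/2}\omega\).  Expanding its powers gives
\[
 \E\omega=0,\qquad\E\omega^2=1,\qquad\E\omega^4\leq C.
\]
For the last bound, four \(3\)-cycles with product one move at most six points,
so there are \(O(n^6)=O(|\mathcal C|^2)\) such quadruples.  Suppose that one
character has weight \(1-\gamma\) and value \(\omega_0\).  Cauchy--Schwarz gives
\((1-\gamma)|\omega_0|\leq\sqrt\gamma\), and then
\(1\leq\gamma/(1-\gamma)+\sqrt{C\gamma}\).  So \(\gamma\) is bounded below.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose \(d_0\geq b_0\) so large that
\(d_0^{-1/200}<\min(10^{-4},\eps_0/202)\).  Suppose that it is not the case
that almost every orbit does matrix recovery.  By Lemma~\ref{lem:cyclic}, no
pure tensor generates \(V\otimes V^*\).

To prove (a), apply Proposition~\ref{prop:exact} with \(W=V^*\) and
\(\eps=d^{-1/200}\).  The only \(X\) is \(V\), with \(s_X=1\).  By
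Lemma~\ref{lem:cyclic}, the multiplicity hypothesis must fail for some \(U\).
So \(V\) occurs in \(U\otimes V\) with multiplicity \(m>(1-\eps)d\), and
Lemma~\ref{lem:critical} bounds \(|\overline G|\) from above.  The lower bound
holds because the group spans \(\End V\).  Moreover, \(U\) occurs in
\(\End V\), so it is an ordinary representation of \(\overline G\).  Its degree
is at least \(m\), by \eqref{eq:mult}.

To prove (b), write \(V=\Ind_H^GV_0\), with \(V_0\) primitive of dimension
\(b\), and put \(W=V^*|_H\).  If \(X\) has multiplicity \(s_X\) in \(V|_H\),
then Frobenius reciprocity gives \(s_Xd\leq[G:H]\dim X\), that is,
\[
 s_X\leq\dim X/b.
\]
If \(b=1\), every irreducible occurs in \(V_0\otimes W\) with multiplicity at
most its dimension.  So this representation of \(H\) is cyclic, and all its
vectors are pure tensors.  If \(b\geq d_0\), Lemmas~\ref{lem:critical}
and~\ref{lem:primitive} show that the multiplicity hypothesis of
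Proposition~\ref{prop:exact} holds for every irreducible representation \(U\)
of \(H\).  In either case, some \(v\otimes w\) generates \(V_0\otimes V^*\)
under \(H\).  It then generates \(V\otimes V^*\) under \(G\), a contradiction.
Hence \(2\leq b<d_0\).

Finally, we prove the rank bound, again with \(\eps=d^{-1/200}\).  By
Proposition~\ref{prop:exact}, every block with \(m\leq(1-\eps)d\) is injective
for almost every \(\phi\).  There is at most one other block, since any other
has \(ma>d^2/2\).  For that block, \(d/2\leq m\leq a\leq2d\).  Keep
\(\min(m,\lfloor(1-\eps)a\rfloor)\) of its columns.
Proposition~\ref{prop:gauss}(ii) shows that they are independent with positive
probability, hence almost surely.  By Lemma~\ref{lem:block}, the kernel of
\(\M_\phi\) has dimension at most \(a(\eps a+1)\leq Cd^{2-1/200}\).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ceiling}]
The hypothesis forces \(\min_U\dim U\to\infty\).  The first assertion follows
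from Theorem~\ref{thm:edges}, by a union bound and by sharpness for a
constituent with the largest \(\kappa_U\).

Now let \(\overline G\) be simple of Lie type, with \(q\to\infty\).  Liebeck
and Shalev \cite{LS} proved that \(\sum_{U\ne1}(\dim U)^{-2}\to0\) for finite
simple groups of growing order, so the hypothesis holds.  Gluck \cite{Gluck}
proved that \(|\chi_U(g)|\leq Cq^{-1/2}\dim U\) for \(U\neq1\) and \(g\ne1\).
Therefore
\[
 \kappa_U=\frac1{|\overline G|}\sum_{g\in\overline G}
   |\chi_V(g)|^2\,\frac{\overline{\chi_U(g)}}{\dim U}
 \leq\frac{d^2}{|\overline G|}+Cq^{-1/2}.
\]
This tends to zero by \eqref{eq:lie}, so both spectral edges tend to one.
\end{proof}

\begin{remark}[The affine group]
For \(\mathbb F_q\rtimes\mathbb F_q^\times\), the representation \(V\) occurs
in \(\End V\) with multiplicity \(d-1\).  Theorem~\ref{thm:edges} therefore
gives \(\sigma_{\min}(\M_\phi)\to0\) for random windows.  The uniform stability
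proved in \cite{Li} is a property of specially designed windows, and typical
windows do not have it.
\end{remark}

\section{Concluding perspective}

Two ratios govern a generic orbit.  The ratio of a multiplicity to the
dimension of its constituent determines the conditioning of each large block.
The ratio of that multiplicity to \(d\) controls injectivity, which can fail in
large dimension only if this ratio is close to one.  That happens only for
groups which resemble the affine group in both their order and their largest
character degree.

A counterexample to the maximal spanning conjecture must therefore have bounded
dimension, or else satisfy both conditions of Theorem~\ref{thm:main}.  We know
no counterexample of either kind.  Proving that every large representation
satisfying (a) is monomial, or is induced from a large primitive
representation, would complete the conjecture in all sufficiently large
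dimensions.

\end{document}
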